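\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\val}{val}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title[Breakdown in risk-sensitive population games]{The breakdown threshold and stationary saddle points of risk-sensitive zero-sum games on scale-invariant populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study continuous-time zero-sum games with risk-sensitive average cost for populations with asymptotically scale-invariant rates, bounded relative jumps, and power-tailed immigration after extinction. Under a drift condition that does not involve the cost, we find the exact risk parameter $\theta_c$ at which the value becomes infinite. It is the largest value in a one-parameter family of static ratio games. Below $\theta_c$ the Hamilton-Jacobi-Isaacs (HJI) equation has a solution. Above $\theta_c$ the maximizer forces infinite cost with a stationary strategy, which may have to oscillate as the population grows. When deaths occur singly and a transversality condition holds, we give sign tests on the static games for existence and for nonexistence of a stationary saddle point. In an example with two actions for each player, stationary saddle points disappear immediately beyond the range of the Lyapunov condition of Ghosh, Golui, Pal and Pradhan, although the value stays finite. Near $\theta_c$ the mini-max selectors of this example guarantee the maximizer at most the logarithm of the value, plus a constant.
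\end{abstract}

\maketitle

\section{INTRODUCTION}

Controlled Markov chains with unbounded rates are standard models for queues, epidemics and populations; see \cite{GH}. If two controllers have opposite interests and care about fluctuations of the cost, one arrives at a zero-sum game with the risk-sensitive average criterion \eqref{J}; see \cite{BB} for a survey. Games of this type with bounded cost were studied in \cite{BG}, \cite{BR} in discrete time and in \cite{GKP} in continuous time. Unbounded costs were treated in \cite{BS} for diffusions, and by Ghosh, Golui, Pal and Pradhan for countable chains in continuous time \cite{G1} and in discrete time \cite{G2}. These three papers impose a blanket Lyapunov condition: one function satisfies a drift inequality for all actions of both players, at a rate that dominates the cost. Under it they identify the stationary saddle points with the mini-max selectors of the optimality equation. For a single minimizing controller, a norm-like cost can replace this domination; see \cite{BM}, \cite{BP}. It is also known that an exponential criterion can become infinite at a finite risk parameter. This is Whittle's breakdown \cite{W}, studied for uncontrolled chains in \cite{BaM}. We know of no earlier work that locates the breakdown point of a countable-state game, or describes its saddle points between the end of the Lyapunov range and breakdown.

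The example in \cite{G1} suggests a setting in which both questions can be answered. Its death rate is quadratic, its cost is essentially linear, and $j$ immigrants arrive after extinction at a rate of order $j^{-4}$. Such a model looks the same at all large scales. Here we consider games in which (a) the transition and cost rates are asymptotically scale invariant, (b) a jump from a large state changes the population by a bounded factor, (c) immigration at the empty state has a finite tail index $s$, and (d) a drift condition holds, with no requirement that it dominate the cost. Strategies may depend on the history.

For each exponent $\kappa$, the action of the generator on $i^\kappa$ defines a static ratio game with value $\Theta(\kappa)$. We prove that the value of the dynamic game is finite for risk parameters $\theta<\theta_c$ and infinite for $\theta>\theta_c$, where
\[
\theta_c=\max_{0\le\kappa\le s}\Theta(\kappa).
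\]
The main point is the lower bound. The maximizer may have no single mixed action that works against all exponents, so our strategy sweeps slowly and repeatedly through them as the population grows. We also compute the point $\theta_L\le\theta_c$ at which the Lyapunov condition of \cite{G1} ceases to hold.

Suppose further that deaths occur singly and that $\theta<\theta_c$ satisfies a transversality condition. We then give one test for existence of a stationary saddle point and one for nonexistence. When the relevant static game has a unique maximizing strategy, the tests are complementary except in a borderline case. For birth-death games with dominant quadratic deaths and linear cost, the characterization of \cite{G1} holds for all $\theta<\theta_c$. In the example of \cite{G1} with sublinear control costs, the restriction $\hat p<1$ on the fee becomes $\hat p<3\hat\lambda$, and the value is infinite for $\hat p>3\hat\lambda$. If the population can also double in one jump, stationary saddle points can vanish immediately beyond $\theta_L$ and return before $\theta_c$. We do not decide the case $\theta=\theta_c$ in general.

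Our scaling hypothesis is modelled on that of \cite{BK} for uncontrolled chains. Approximation by Dirichlet eigenpairs and the contact argument of Lemma \ref{upper} come from \cite{BP}, \cite{G1}, but we do not use the theorems of those papers. Comparison with power functions is a known tool in Liouville theorems for Isaacs equations \cite{AS}. The failure of a maximizing selector to be optimal is an instance of the classical gap between thrifty and equalizing strategies \cite{DS}.

Section 2 contains the model, the assumptions and the estimates for the HJI equation. In Section 3 we determine the threshold and study stationary saddle points. Section 4 gives the examples.

\section{The game model}

We use the model of \cite{G1}, with action sets that do not depend on the state:
\begin{equation}
\{S,\ A,\ B,\ q(\cdot|i,a,b),\ c(i,a,b)\}.
\end{equation}
Its elements are as follows.
\begin{itemize}
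\item $S=\{0,1,2,\dots\}$ is the set of population sizes.
\item The compact metric spaces $A$ and $B$ are the action sets of player 1 (the maximizer) and player 2 (the minimizer).
\item The rates satisfy $q(j|i,a,b)\ge0$ for $j\ne i$ and $\sum_jq(j|i,a,b)=0$. We put $q^*(i)=\sup_{a,b}|q(i|i,a,b)|$.
\item $c\ge0$ is the rate at which player 2 pays player 1.
\end{itemize}
Functions on $A\times B$ are extended bilinearly to pairs of probability measures in $P(A)\times P(B)$.

A strategy $\pi^1$ of player 1 is a $P(A)$-valued process that is predictable for the filtration of the state process $\xi$. Strategies $\pi^2$ of player 2 are defined in the same way. An initial state $i$ and a pair of strategies determine the law of $\xi$, under which jumps to $j$ have intensity $q(j|\xi_{t-},\pi^1_t,\pi^2_t)$; see \cite{GP}, \cite{G1}. A strategy is stationary if it depends only on $\xi_{t-}$. We reserve the letters $\pi$ and $\sigma$ for stationary strategies of players 1 and 2. For a risk parameter $\theta>0$, let
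\begin{equation}\label{J}
J(i,\pi^1,\pi^2)=\limsup_{T\to\infty}\frac1T\ln E_i^{\pi^1,\pi^2}\Big[e^{\theta\int_0^Tc(\xi_t,\pi^1_t,\pi^2_t)dt}\Big].
\end{equation}

\begin{definition}
The game has a value if $\sup_{\pi^1}\inf_{\pi^2}J=\inf_{\pi^2}\sup_{\pi^1}J$ at every state. A strategy is optimal if it guarantees the value from every state. A pair of optimal strategies is a saddle point.
\end{definition}

We use the following notation.
\begin{itemize}
\item $V_\kappa(i)=\max\{i,1\}^\kappa$, $D_n=\{0,\dots,n\}$, and $\tau_n$ is the exit time from $D_n$. A function on $S$ is norm-like if it tends to $+\infty$.
\item For continuous $F$ on $A\times B$, $\val F=\max_\mu\min_\nu F(\mu,\nu)=\min_\nu\max_\mu F(\mu,\nu)$. The sets $X(F)$ and $Y(F)$ of optimal $\mu$ and $\nu$ are nonempty and compact, and are upper semicontinuous in $F$ for the supremum norm. The definition gives
\begin{equation}\label{valdiff}
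\val F'-\val F\le(F'-F)(\mu,\nu)\quad\text{for }\mu\in X(F'),\ \nu\in Y(F).
\end{equation}
\item For $u\ge0$, $\cL u(i,a,b)=\sum_jq(j|i,a,b)u(j)+\theta c(i,a,b)u(i)$, and
\begin{gather*}
Hu(i)=\val\cL u(i,\cdot,\cdot),\\
H^\pi u(i)=\min_\nu\cL u(i,\pi(i),\nu),\qquad H_\sigma u(i)=\max_\mu\cL u(i,\mu,\sigma(i)).
\end{gather*}
Thus $H^\pi\le H\le H_\sigma$. The letter $G$ stands for any of these operators.
\item A supersolution of $G$ at level $\lambda\in\mathbb R$ is a function $u>0$ with $Gu\le\lambda u$ on $S$.
\end{itemize}
The HJI equation is
\begin{equation}\label{HJI}
H\psi=\rho\psi\quad\text{on }S,\qquad\psi>0.
\end{equation}
We call $\pi$ a maximizing selector if $H^\pi\psi=H\psi$, and $\sigma$ a minimizing selector if $H_\sigma\psi=H\psi$. Such a pair is a mini-max selector.

The next two assumptions are in force throughout.

\begin{assumption}\label{A1}
\begin{enumerate}[(i)]
\item The functions $q(j|i,\cdot,\cdot)$ and $c(i,\cdot,\cdot)$ are continuous.
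\item There is $R\ge2$ such that, for $i\ge1$, $q(j|i,a,b)=0$ unless $(i-1)/R\le j\le Ri$. Also $q(i\pm1|i,a,b)>0$ for $i\ge1$.
\item For $j\ge1$, $q(j|0,a,b)=\alpha_j>0$, and $s:=\sup\{\kappa:\sum_j\alpha_jj^\kappa<\infty\}$ lies in $(0,\infty)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}
There are positive numbers $w_i\to\infty$ such that, for each $\kappa\in\mathbb R$ and uniformly in $(a,b)$,
\[
\Phi_i(\kappa,a,b):=\frac1{w_i}\sum_jq(j|i,a,b)\Big(\frac ji\Big)^\kappa\to\Phi(\kappa,a,b),\qquad\frac{c(i,a,b)}{w_i}\to p(a,b)>0.
\]
Moreover, $\max_{a,b}\Phi(\kappa_0,a,b)<0$ for some $\kappa_0\in(0,s)$.
\end{assumption}

The following assumption is used only where it is mentioned.

\begin{assumption}\label{A3}
Deaths occur singly: $q(j|i,a,b)=0$ for $j<i-1$. Moreover, $q(i-1|i,a,b)/(iw_i)\to\delta(a,b)>0$ uniformly in $(a,b)$.
\end{assumption}

For $i\ge2$ the possible jumps $y=\ln(j/i)$ are bounded. Hence $y^2e^{\kappa y}\le C(e^y-1)^2$ for $\kappa$ in a compact set, and so
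\begin{equation}\label{second}
0\le\partial_\kappa^2\Phi_i(\kappa)\le C\big(\Phi_i(2)-2\Phi_i(1)\big)\le C'.
\end{equation}
It follows that $\Phi_i\to\Phi$ locally uniformly in $\kappa$. It also follows that $\partial_\kappa\Phi$ exists, is continuous, and is locally Lipschitz in $\kappa$ uniformly in $(a,b)$.

Define the static games
\[
M(\kappa)=\Phi(\kappa,\cdot,\cdot)+\theta p,\qquad h(\kappa)=\val M(\kappa),\qquad\Theta(\kappa)=\max_\nu\min_\mu\frac{-\Phi(\kappa,\mu,\nu)}{p(\mu,\nu)}.
\]
The function $\Theta$ is continuous, $\Theta(0)=0$, and $h(\kappa)$ has the sign of $\theta-\Theta(\kappa)$. Put
\begin{equation}\label{thetac}
\theta_c=\max_{0\le\kappa\le s}\Theta(\kappa)>0.
\end{equation}
For $\theta<\theta_c$, put
\[
\kappa_*=\min\{\kappa\ge0:\Theta(\kappa)\ge\theta\},\qquad\bar\kappa=\inf\{\kappa\ge0:\Theta(\kappa)>\theta\}.
\]
Then $0<\kappa_*\le\bar\kappa<s$ and $h(\kappa_*)=0$.

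We shall use two contact principles.
\begin{itemize}
\item[(C1)] If $v(i)=u(i)$ and $v\le u$ at all states reachable from $i$ in one jump, then $Gv(i)\le Gu(i)$.
\item[(C2)] Let $u$ be a supersolution at level $\lambda$, let $0\le v\le u$, and let $Gv\ge\lambda v$ on $S$. If $v=u$ at one state, then $v=u$ everywhere.
\end{itemize}
The first is immediate. For the second, note that (C1) is strict if $v<u$ at $i-1$ or $i+1$. So equality spreads from a state to its neighbours.

\begin{proposition}\label{basic}
\begin{enumerate}[(i)]
\item For $n\ge1$ there are $\rho_n\in\mathbb R$ and $\psi_n$, positive on $D_n$ and zero elsewhere, with $\psi_n(0)=1$ and $G\psi_n=\rho_n\psi_n$ on $D_n$. The sequence $\rho_n$ is nondecreasing. Its limit $\rho(G)\le\infty$ does not exceed the level of any supersolution of $G$.
\item If $\rho(G)<\infty$, then $(\psi_n)$ is bounded at each state. A subsequence converges pointwise to a supersolution $\psi^G$ at level $\rho(G)$, and $G\psi^G(i)=\rho(G)\psi^G(i)$ for $i\ge1$.
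\item Every supersolution has a positive infimum. Under Assumption \ref{A3} it is eventually nondecreasing.
\item The game has value $\rho(H)$ at every state. Moreover, for all $i$,
\[
\inf_{\pi^2}J(i,\pi,\pi^2)=\rho(H^\pi),\qquad\sup_{\pi^1}J(i,\pi^1,\sigma)=\rho(H_\sigma).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take $K>\max_{D_n}q^*$. On nonnegative functions vanishing outside $D_n$, the map $u\mapsto(Gu+Ku)I_{D_n}$ is continuous, positively homogeneous, and at least $(K-q^*)u$. Brouwer's theorem on the unit simplex gives a nonzero eigenvector $\psi_n\ge0$. If $\psi_n$ vanished at a point of $D_n$ next to a positive value, then $G\psi_n$ would be positive there. Hence $\psi_n>0$ on $D_n$.

Let $u\ge0$ be positive on $D_n$ and satisfy $Gu\le\lambda u$ there. Applying (C1) at a maximum point of $\psi_n/u$ over $D_n$ gives $\rho_n\le\lambda$. We may take for $u$ either $\psi_{n+1}$ or a supersolution.

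(ii) Since $c\ge0$, for $i\le n$ and $j=i\pm1\in S$ we have
\begin{equation}\label{harnack}
\min_{a,b}q(j|i,a,b)\,\psi_n(j)\le(\rho(G)+q^*(i))\,\psi_n(i).
\end{equation}
Thus $\psi_n(i)$ is bounded above, and bounded away from zero for $n\ge i$. Choose a pointwise convergent subsequence. The equation passes to the limit at $i\ge1$, where the sums are finite. At $i=0$ we use Fatou's lemma.

(iii) Let $Gu\le\lambda u$. Choose $N$ such that, for all actions,
\begin{equation}\label{Nchoice}
\theta c(i,a,b)\ge\lambda\quad\text{and}\quad\sum_jq(j|i,a,b)V_{\kappa_0}(j)<0\qquad(i\ge N).
\end{equation}
For $i\ge N$ we have $Gu(i)=\cL u(i,\mu,\nu)$ for some $(\mu,\nu)$. Therefore
\[
\sum_jq(j|i,\mu,\nu)(u+\varepsilon V_{\kappa_0})(j)<0\qquad(\varepsilon>0).
\]
So the norm-like function $u+\varepsilon V_{\kappa_0}$ cannot attain its minimum at $i\ge N$. Letting $\varepsilon\downarrow0$ gives $u\ge\min_{i<N}u(i)$. Under Assumption \ref{A3}, the same argument on $\{i-1,i,\dots\}$ gives $u(i)\ge u(i-1)$ for $i\ge N$.

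(iv) The rates are bounded on $D_n$, so Dynkin's formula applies up to $\tau_n$ to every $u\ge0$ with $\sum_j\alpha_ju(j)<\infty$. Since $\sum_jq(j|i,a,b)V_{\kappa_0}(j)$ is bounded above, it gives
\[
P_i(\tau_n\le T)\le(V_{\kappa_0}(i)+CT)\,n^{-\kappa_0}.
\]
Hence there is no explosion. With $Z_t=\exp\int_0^t(\theta c-\lambda)$, it also gives
\[
E_i[Z_{T\wedge\tau_n}u(\xi_{T\wedge\tau_n})]-u(i)=E_i\int_0^{T\wedge\tau_n}Z_t\big[\cL u(\xi_t,\pi^1_t,\pi^2_t)-\lambda u(\xi_t)\big]dt.
\]
Consider $G=H$. First take $u=\psi_n$ and $\lambda=\rho_n$, and let player 1 use a maximizing selector for $\psi_n$ on $D_n$. Then $\psi_n(i)\le(\max\psi_n)E_iZ_T$ against every $\pi^2$. So player 1 guarantees $\rho_n$ from every $i\le n$.

Next, if $\rho(H)<\infty$, take $u=\psi^H$ and $\lambda=\rho(H)$, and let player 2 use a minimizing selector for $u$. Fatou's lemma gives $(\inf u)E_iZ_T\le u(i)$ against every $\pi^1$. By (iii), player 2 guarantees $\rho(H)$.

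The same two arguments, with one player's strategy fixed, apply to $H^\pi$ and $H_\sigma$.
\end{proof}

For $u>0$ and $i\ge2$, define the local exponent $k_i(u)$ by
\[
u(i)/u(i-1)=\big(i/(i-1)\big)^{k_i(u)}.
\]

\begin{lemma}\label{upper}
Let $0<\kappa<s$ and suppose $GV_\kappa(i)/V_\kappa(i)\to-\infty$. This holds for $G=H$ and $G=H^\pi$ if $h(\kappa)<0$. Then $\rho(G)<\infty$, $\psi^G=O(V_\kappa)$, and $G\psi^G=\rho(G)\psi^G$ on all of $S$. Under Assumption \ref{A3}, also $\limsup_ik_i(\psi^G)\le\kappa$.
\end{lemma}

\begin{proof}
The second sentence follows from $HV_\kappa(i)/(w_iV_\kappa(i))\to h(\kappa)$. Since $\kappa<s$, the function $V_\kappa$ is a supersolution at some level, so $\rho(G)<\infty$.

Choose $N\ge2$ with $GV_\kappa<\rho_1V_\kappa$ on $\{i\ge N\}$. By (C1), $\psi_n/V_\kappa$ cannot attain its maximum at $i\ge N$. Thus $\psi_n\le CV_\kappa$ with $C$ independent of $n$. Dominated convergence gives the equation at $0$.

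Under Assumption \ref{A3}, apply the same argument on $\{i-1,i,\dots\}$, for $N\le i\le n$. The maximum is attained at $i-1$, so $k_i(\psi_n)\le\kappa$.
\end{proof}

The next lemma is the source of the lower bound.

\begin{lemma}\label{lower}
Suppose $k>0$ and $h>0$ on $[0,k]$. There is a stationary strategy $\pi$ such that every supersolution $u$ of $H^\pi$, at any level, satisfies
\[
\liminf_{i\to\infty}\frac{\ln u(i)}{\ln i}\ge k.
\]
\end{lemma}

\begin{proof}
Since $M(0)=\theta p>0$, we can choose $\eta>0$ such that $h\ge3\eta$ on $[0,k]$ and $M(\kappa,a,b)\ge3\eta$ for all $\kappa\in[-\eta,0]$ and all $(a,b)$. By \eqref{second}, choose $\varepsilon>0$ such that $\varepsilon\,\partial_\kappa^2\Phi_i\le2\eta$ on $[-\eta,k]$ for all $i\ge2$.

Let $\mathcal Z=\{0,1,4,9,\dots\}$ and
\[
g(x)=\int_0^x\min\{k,\ \varepsilon\operatorname{dist}(t,\mathcal Z)\}\,dt.
\]
Then $g'$ is $\varepsilon$-Lipschitz, takes values in $[0,k]$, and vanishes on $\mathcal Z$. Also $g(x)/x\to k$. For $i\ge1$ choose
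\[
\pi(i)\in X\big(M(g'(\ln i))\big),
\]
and choose $\pi(0)$ arbitrarily.

For $z\in\mathcal Z$, let $g_z=g$ on $[0,z]$, and continue it by $g_z'(x)=-\min\{\eta,\varepsilon(x-z)\}$ for $x\ge z$. The derivative $g_z'$ is again $\varepsilon$-Lipschitz. Put $\phi_z(i)=\exp g_z(\ln\max\{i,1\})$.

Fix $i\ge2$ and write $\kappa=g_z'(\ln i)$. For $j\ge1$ and $y=\ln(j/i)$,
\[
\phi_z(j)/\phi_z(i)\ge e^{\kappa y-\varepsilon y^2/2}\ge e^{\kappa y}(1-\varepsilon y^2/2),
\]
with equality at $j=i$. Hence, for every $\nu$,
\[
\frac{\cL\phi_z(i,\pi(i),\nu)}{w_i\phi_z(i)}\ge\Big(\Phi_i(\kappa)-\frac\varepsilon2\partial^2_\kappa\Phi_i(\kappa)+\frac{\theta c(i,\cdot,\cdot)}{w_i}\Big)(\pi(i),\nu)\ge M(\kappa,\pi(i),\nu)-\eta-o(1).
\]
Here $o(1)$ is uniform in $z$ and $\nu$. We have $M(\kappa,\pi(i),\nu)\ge3\eta$: by the choice of $\pi$ if $\ln i\le z$, and by the choice of $\eta$ otherwise.

Let $H^\pi u\le\lambda u$. Since $w_i\to\infty$, there is $N$, independent of $z$, such that $H^\pi\phi_z>\lambda\phi_z$ on $\{i\ge N\}$. As $\phi_z(i)\to0$ and $\inf u>0$, the ratio $\phi_z/u$ attains its maximum. By (C1) it does so at some $i<N$. Therefore
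\[
\phi_z\le Cu,\qquad C=\max_{i<N}V_k(i)/u(i).
\]
Letting $z\to\infty$ gives $Cu(i)\ge e^{g(\ln i)}=i^{k-o(1)}$.
\end{proof}

Two more lemmas are needed for saddle points.

\begin{lemma}\label{liouville}
Let $u$ be a supersolution of $G$ at level $\lambda$. Let $v>0$ satisfy $Gv\ge\lambda v$ on $S$ and $v=o(V_\kappa)$. Suppose there is $N\ge1$ such that
\begin{equation}\label{perturb}
G(u+\varepsilon V_\kappa)(i)<\lambda(u+\varepsilon V_\kappa)(i)\qquad\text{for all }i\ge N,\ \varepsilon>0.
\end{equation}
Then $v$ is a multiple of $u$.
\end{lemma}

\begin{proof}
The ratio $v/(u+\varepsilon V_\kappa)$ tends to zero. By (C1) and \eqref{perturb}, it attains its maximum at some $i<N$. Put $C=\max_{i<N}v(i)/u(i)$. Letting $\varepsilon\downarrow0$ gives $v\le Cu$, with equality at some state. Now apply (C2).
\end{proof}

Given a level $\lambda$ and $u>0$, define a function on $A\times B$ by
\[
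F_i[u]=\frac{\cL u(i,\cdot,\cdot)-\lambda u(i)}{w_iu(i)}.
\]
For any fixed $\lambda$ we have $F_i[V_\kappa]\to M(\kappa)$ uniformly.

\begin{lemma}\label{local}
Suppose Assumption \ref{A3} holds and $\kappa=\liminf_ik_i(u)$ is finite. Along any subsequence on which $k_i(u)\to\kappa$, we have $F_i[u]\ge M(\kappa)-o(1)$ uniformly. If the whole sequence $k_i(u)$ converges, then $F_i[u]\to M(\kappa)$ uniformly.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. For large $i$ we have $u(j)/u(i)\ge(j/i)^{\kappa-\varepsilon}$ for all $j>i$. Hence
\[
F_i[u]-F_i[V_{\kappa-\varepsilon}]\ge\frac{q(i-1|i,\cdot,\cdot)}{w_i}\Big[\Big(1-\frac1i\Big)^{k_i(u)}-\Big(1-\frac1i\Big)^{\kappa-\varepsilon}\Big].
\]
Along the subsequence, the right side tends uniformly to $-\varepsilon\delta$. Let $\varepsilon\downarrow0$. If $k_i(u)$ converges, comparison with $V_{\kappa+\varepsilon}$ gives the reverse inequality.
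\end{proof}

\section{The threshold and stationary optimal strategies}

From now on we write $\rho=\rho(H)$ for the value, and $\psi^*=\psi^H$ when $\rho<\infty$. We first locate the breakdown point.

\begin{thm}\label{T1}
Suppose Assumptions \ref{A1} and \ref{A2} hold, and let $\theta_c$ be given by \eqref{thetac}.
\begin{enumerate}[(i)]
\item If $\theta<\theta_c$, the value $\rho$ is finite, $(\rho,\psi^*)$ solves \eqref{HJI}, and
\[
\kappa_*\le\liminf_{i\to\infty}\frac{\ln\psi^*(i)}{\ln i}\le\limsup_{i\to\infty}\frac{\ln\psi^*(i)}{\ln i}\le\bar\kappa.
\]
Every minimizing selector is optimal for player 2. For every $\varepsilon>0$, player 1 has a stationary strategy that guarantees $\rho-\varepsilon$ from every state.
\item If $\theta>\theta_c$, player 1 has a stationary strategy $\pi$ with $J(i,\pi,\pi^2)=\infty$ for all $i$ and $\pi^2$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) There are $\kappa\in(0,s)$ arbitrarily close to $\bar\kappa$ with $h(\kappa)<0$. Lemma \ref{upper} gives finiteness, the equation and the upper bound.

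For $0<k<\kappa_*$ we have $h>0$ on $[0,k]$. Since $\psi^*$ is a supersolution of every $H^\pi$, Lemma \ref{lower} gives the lower bound.

A minimizing selector $\sigma$ satisfies $H_\sigma\psi^*=\rho\psi^*$. Hence $\rho(H_\sigma)\le\rho$, and $\sigma$ is optimal. If $\pi$ is a maximizing selector for $\psi_n$ on $D_n$, then $H^\pi\psi_n=\rho_n\psi_n$ there. By Proposition \ref{basic}, $\pi$ guarantees $\rho(H^\pi)\ge\rho_n$, and $\rho_n\to\rho$.

(ii) By continuity, $h>0$ on $[0,k]$ for some $k>s$. Take $\pi$ from Lemma \ref{lower}. If $\rho(H^\pi)$ were finite, $H^\pi$ would have a supersolution $u$, and $u(j)\ge j^{(k+s)/2}$ for large $j$. Then $\sum_j\alpha_ju(j)=\infty$, contrary to the inequality at state $0$. So $\rho(H^\pi)=\infty$, and Proposition \ref{basic}(iv) applies.
\end{proof}

For the cost $\theta c$, the Lyapunov condition in \cite[Assumption 2.2(b)]{G1} reads as follows.
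\begin{itemize}
\item[(L)] There are $V\ge1$, $\hat\ell\ge0$, a constant $C$ and a finite set $\mathcal K$ such that $\hat\ell-\theta\max_{a,b}c(\cdot,a,b)$ is norm-like and
\[
\max_{a,b}\sum_jq(j|i,a,b)V(j)\le CI_{\mathcal K}(i)-\hat\ell(i)V(i)\qquad(i\in S).
\]
\end{itemize}
Theorem \ref{T1} also determines its range, over all possible choices of $V$.

\begin{proposition}\label{PL}
Under Assumptions \ref{A1} and \ref{A2}, condition (L) holds for $\theta<\theta_L$ and fails for $\theta>\theta_L$, where
\[
\theta_L=\max_{0\le\kappa\le s}\frac{-\max_{a,b}\Phi(\kappa,a,b)}{\max p}.
\]
\end{proposition}

\begin{proof}
If $\theta<\theta'<\theta_L$, choose $\kappa\in(0,s)$ with $\max_{a,b}\Phi(\kappa,a,b)<-\theta'\max p$. Then take $V=V_\kappa$ and $\hat\ell(i)=\theta'w_i\max p$.

Conversely, consider the game in which player 1 chooses both $a$ and $b$ and the cost is $\max_{a,b}c(i,a,b)$. It satisfies our assumptions, and its threshold \eqref{thetac} is $\theta_L$. A function $V$ as in (L) is a supersolution for this game, so its value is finite. By Theorem \ref{T1}(ii), $\theta\le\theta_L$.
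\end{proof}

We turn to saddle points. For $\theta<\theta_c$, write $X=X(M(\kappa_*))$ and $Y=Y(M(\kappa_*))$.

\begin{definition}
A parameter $\theta\in(0,\theta_c)$ is regular if $\partial_\kappa\Phi(\kappa_*,\mu,\nu)<0$ for all $(\mu,\nu)\in X\times Y$.
\end{definition}

\begin{thm}\label{T2}
Suppose Assumptions \ref{A1}--\ref{A3} hold and $\theta$ is regular.
\begin{enumerate}[(i)]
\item We have $k_i(\psi^*)\to\kappa_*$. Every supersolution of $H$ at level $\rho$ is a multiple of $\psi^*$.
\item A stationary strategy of player 2 is optimal if and only if it is a minimizing selector.
\item If $\pi$ is an optimal stationary strategy of player 1, then $\psi^{H^\pi}=\psi^*$ and $\pi$ is a maximizing selector.
\end{enumerate}
\end{thm}

\begin{proof}
Choose $\gamma>0$ so that the open set
\[
\mathcal N=\{(\mu,\nu):\partial_\kappa\Phi(\kappa_*,\mu,\nu)<-2\gamma\}
\]
contains $X\times Y$. By upper semicontinuity and \eqref{valdiff}, there is $r>0$ such that
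\begin{equation}\label{near}
\val F'\le\val F+\sup_{\mathcal N}(F'-F)
\end{equation}
whenever $F$ and $F'$ are within distance $r$ of $M(\kappa_*)$. For every $\kappa\in(\kappa_*,s)$ close enough to $\kappa_*$,
\[
\|M(\kappa)-M(\kappa_*)\|<r,\qquad M(\kappa)-M(\kappa_*)\le-\gamma(\kappa-\kappa_*)\ \text{ on }\mathcal N.
\]
By \eqref{near}, $h(\kappa)<0$ for all such $\kappa$. Thus $\bar\kappa=\kappa_*$. Fix one such $\kappa$.

We claim that \eqref{perturb} holds, with $G=H$ and $\lambda=\rho$, for every supersolution $u$ at level $\rho$ with $k_i(u)\to\kappa_*$. Indeed,
\[
F_i[u+\varepsilon V_\kappa]=(1-t)F_i[u]+tF_i[V_\kappa]\quad\text{for some }t=t(i,\varepsilon)\in(0,1).
\]
By Lemma \ref{local}, for large $i$ both $F_i[u]$ and $F_i[V_\kappa]$ are within $r$ of $M(\kappa_*)$, and $\sup_{\mathcal N}(F_i[V_\kappa]-F_i[u])<0$. Since $\val F_i[u]\le0$, \eqref{near} gives $\val F_i[u+\varepsilon V_\kappa]<0$ for all $\varepsilon>0$. This proves the claim.

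(i) Let $u$ be a supersolution at level $\rho$ with $u(0)=1$, and put $l=\liminf_ik_i(u)$. Proposition \ref{basic}(iii) gives $l\ge0$. If $l$ is finite, Lemma \ref{local} gives $h(l)\le0$. So $l\ge\kappa_*$ in either case. Applying this to $\psi^*$ and using Lemma \ref{upper}, we obtain $k_i(\psi^*)\to\kappa_*$.

Define $\tilde u$ by $\tilde u(0)=1$ and
\[
\frac{\tilde u(i)}{\tilde u(i-1)}=\min\Big\{\frac{u(i)}{u(i-1)},\ \frac{\psi^*(i)}{\psi^*(i-1)}\Big\}.
\]
For $i\ge1$, let $v\in\{u,\psi^*\}$ attain this minimum. Then $\tilde u(j)/\tilde u(i)\le v(j)/v(i)$ for all $j\ge i-1$. Also $\tilde u\le\psi^*$, with equality at $0$. By (C1), $\tilde u$ is a supersolution at level $\rho$.

Since $k_i(\tilde u)\to\kappa_*$, the claim and Lemma \ref{liouville} give $\tilde u=\psi^*$. Hence $\psi^*\le u$, with equality at $0$. By (C2), $u=\psi^*$.

(ii) Sufficiency is part of Theorem \ref{T1}. If $\sigma$ is optimal, then $H_\sigma$ has a supersolution at level $\rho$. This is also a supersolution of $H$, so by (i) it is a multiple of $\psi^*$. Thus $H_\sigma\psi^*\le\rho\psi^*=H\psi^*$, and $\sigma$ is a minimizing selector.

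(iii) Here $\rho(H^\pi)=\rho$. Apply Lemma \ref{upper} with an exponent in $(\kappa_*,\kappa)$. It shows that $v=\psi^{H^\pi}$ satisfies $v=o(V_\kappa)$ and $Hv\ge H^\pi v=\rho v$ on $S$. The claim with $u=\psi^*$ and Lemma \ref{liouville} give $v=\psi^*$. Hence $H^\pi\psi^*=H\psi^*$.
\end{proof}

It remains to decide whether the maximizing selectors are optimal. This depends on the static games at exponents smaller than $\kappa_*$. For $\mu\in X$, put
\[
\Gamma(\mu)=\inf_{0\le\kappa<\kappa_*}\ \min_{b\in B}\frac{M(\kappa,\mu,b)}{\kappa_*-\kappa}.
\]

\begin{thm}\label{T3}
Suppose Assumptions \ref{A1}--\ref{A3} hold and $\theta$ is regular.
\begin{enumerate}[(i)]
\item If $\inf_X\Gamma>0$, the stationary saddle points are exactly the mini-max selectors of \eqref{HJI} for $(\rho,\psi^*)$. In particular, one exists.
\item Suppose there is $\kappa\in(0,\kappa_*)$ with $\min_bM(\kappa,\mu,b)<0$ for all $\mu\in X$. Then $\inf_{\pi^2}J(i,\pi,\pi^2)<\rho$ for every stationary $\pi$ and every $i$. So there is no stationary saddle point.
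\end{enumerate}
In particular, if $X=\{\mu_*\}$, a stationary saddle point exists when $\Gamma(\mu_*)>0$ and does not exist when $\Gamma(\mu_*)<0$.
\end{thm}

\begin{proof}
By Theorem \ref{T2}(i) and Lemma \ref{local}, $F_i[\psi^*]\to M(\kappa_*)$. Hence, for any maximizing selector $\pi$, all limit points of $\pi(i)$ lie in $X$.

(i) By Theorem \ref{T2}, it suffices to show that each maximizing selector $\pi$ is optimal. Put
\[
\gamma=\inf_X\Gamma,\qquad\lambda=\rho(H^\pi)\le\rho,\qquad u=\psi^{H^\pi}.
\]
Lemma \ref{upper} gives $H^\pi u=\lambda u$ and $\limsup_ik_i(u)\le\kappa_*$. Let $l=\liminf_ik_i(u)$, which lies in $[0,\kappa_*]$. Choose a subsequence with $k_i(u)\to l$ and $\pi(i)\to\mu\in X$. By Lemma \ref{local},
\[
0\ge\min_bM(l,\mu,b)\ge\gamma(\kappa_*-l).
\]
Therefore $k_i(u)\to\kappa_*$.

Let $\nu_i$ attain the minimum in $H^\pi u(i)$, so that $F_i[u](\pi(i),\nu_i)=0$. By Lemma \ref{local}, every limit point $(\mu,\nu)$ of $(\pi(i),\nu_i)$ satisfies $\mu\in X$ and $M(\kappa_*,\mu,\nu)=0$. The definition of $\gamma$ then gives $\partial_\kappa\Phi(\kappa_*,\mu,\nu)\le-\gamma$. So, for some $\kappa>\kappa_*$, all these limit points satisfy
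\[
M(\kappa,\mu,\nu)\le-\gamma(\kappa-\kappa_*)/2.
\]
It follows that $F_i[V_\kappa](\pi(i),\nu_i)<0$ for large $i$. Testing with $\nu_i$ shows that \eqref{perturb} holds for $G=H^\pi$.

Finally, $H^\pi\psi^*=\rho\psi^*\ge\lambda\psi^*$ and $\psi^*=o(V_\kappa)$. Lemma \ref{liouville} gives $\psi^*=u$, and hence $\lambda=\rho$.

(ii) Suppose $\rho(H^\pi)=\rho$. By Theorem \ref{T2}(iii), $\pi$ is a maximizing selector and $\psi^{H^\pi}=\psi^*$. Since the limit points of $\pi(i)$ lie in the compact set $X$,
\[
\limsup_{i\to\infty}\frac{H^\pi V_\kappa(i)}{w_iV_\kappa(i)}\le\max_{\mu\in X}\min_bM(\kappa,\mu,b)<0.
\]
Lemma \ref{upper} gives $\psi^*=O(V_\kappa)$, which contradicts $k_i(\psi^*)\to\kappa_*>\kappa$. Thus $\rho(H^\pi)<\rho$, and Proposition \ref{basic}(iv) completes the proof.
\end{proof}

\section{Examples}

In the first example the characterization of saddle points holds all the way to breakdown.

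\begin{example}\label{E1}
Let Assumption \ref{A1} hold, and let the chain jump from $i\ge1$ only to $i\pm1$. Suppose that, uniformly in the actions,
\[
\frac{q(i-1|i,a,b)}{i^2}\to\delta(a,b)>0,\qquad\frac{q(i+1|i,a,b)}{i^2}\to0,\qquad\frac{c(i,a,b)}i\to p(a,b)>0.
\]
\end{example}

\begin{proposition}\label{P1}
In Example \ref{E1},
\[
\theta_L=s\,\frac{\min\delta}{\max p},\qquad\theta_c=s\,\max_\nu\min_\mu\frac{\delta(\mu,\nu)}{p(\mu,\nu)}.
\]
For every $\theta<\theta_c$, stationary saddle points exist and are exactly the mini-max selectors. For $\theta>\theta_c$ the value is infinite.
\end{proposition}

\begin{proof}
Assumptions \ref{A2} and \ref{A3} hold with $w_i=i$ for $i\ge1$ and $\Phi=-\kappa\delta$. This gives both formulas and shows that every $\theta<\theta_c$ is regular. For $\mu\in X$,
\[
M(\kappa,\mu,b)=M(\kappa_*,\mu,b)+(\kappa_*-\kappa)\delta(\mu,b),
\]
so $\Gamma(\mu)\ge\min\delta$. Apply Theorems \ref{T1} and \ref{T3}.
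\end{proof}

The population system of \cite[Section 4]{G1} has $\theta=1$ and $\alpha_j=\alpha(j+3)^{-4}$. Its death rate is $\hat\lambda(i+3)^2+O(1)$, its birth rate is $\hat\mu i+O(1)$, and its cost is $\hat pi-\hat c_1(i,a)+\hat c_2(i,b)\ge0$. Its state-dependent action sets fit our model on taking $A=\prod_iA(i)$ and $B=\prod_iB(i)$.

Suppose $\hat c_1-\hat c_2=o(i)$ uniformly. Then $s=3$, $\delta=\hat\lambda$ and $p=\hat p$. So a stationary saddle point exists if $\hat p<3\hat\lambda$, and the value is infinite if $\hat p>3\hat\lambda$. In \cite{G1} it is assumed that $\hat p<1$ and $\hat\lambda\ge\max\{\hat\mu,2\}$. For this system $\theta_L=\theta_c$. Thus a better Lyapunov function covers the larger range, and no method can give a finite value for $\hat p>3\hat\lambda$.

In the second example the population can also double.

\begin{example}\label{E2}
Fix $m\ge4$. Player 1 switches a volatile mode off or on by choosing $a\in\{0,1\}$. Player 2 chooses its intensity $b\in\{1,m\}$. From $i\ge1$ the chain jumps
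\[
\text{to }i-1\text{ at rate }(5+\tfrac32ab)\,i^2,\qquad\text{to }i+1\text{ at rate }i,\qquad\text{to }2i\text{ at rate }ab\,i.
\]
For $i=1$ the last two rates are added. Let $\alpha_j=(j+3)^{-4}$ and $c(i,a,b)=i$.
\end{example}

Assumptions \ref{A1}--\ref{A3} hold with $w_i=i$ for $i\ge1$, $s=3$, $\kappa_0=2$, $p=1$ and
\[
\Phi(\kappa,a,b)=-5\kappa+ab\,f(\kappa),\qquad f(\kappa)=2^\kappa-1-\tfrac32\kappa.
\]
The function $f$ is strictly convex and vanishes at $0$ and $2$. The drift inequality in (L) holds with $V=V_2$ and $\hat\ell(i)=9i$. Among the hypotheses of \cite{G1}, only the domination of $\theta c$ by $\hat\ell$ can fail. Put
\[
\theta_m=\max_{0\le\kappa\le2}\big(5\kappa-mf(\kappa)\big).
\]
Since $mf'(2)=m(4\ln2-\frac32)>5$, the concave function $5\kappa-mf(\kappa)$ is decreasing on $[2,\infty)$, and $\theta_m>10$.

\begin{proposition}\label{P2}
In Example \ref{E2}, $\theta_L=10$ and $\theta_c=25/2$.
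\begin{enumerate}[(i)]
\item If $0<\theta<10$ or $\theta_m<\theta<25/2$, a stationary saddle point exists.
\item If $10<\theta<\min\{\theta_m,25/2\}$, the value is finite and the HJI equation has a solution, but player 1 has no optimal stationary strategy.
\end{enumerate}
\end{proposition}

\begin{proof}
The sign of $f$ gives
\[
\Theta(\kappa)=5\kappa\ \text{ on }[0,2],\qquad\Theta(\kappa)=5\kappa-f(\kappa)\ \text{ on }[2,3].
\]
On $[0,3]$ we have $5-f'\ge\frac{13}2-8\ln2>0.9$. So $\Theta$ is strictly increasing and $\theta_c=\Theta(3)=25/2$. The function $-\max_{a,b}\Phi$ equals $5\kappa$ on $[0,2]$ and $5\kappa-mf(\kappa)$ on $[2,3]$. Hence $\theta_L=10$.

If $\theta<10$, then $\kappa_*=\theta/5<2$, and $X$ consists of the action $a=0$. Since $M(\kappa,0,b)=5(\kappa_*-\kappa)$, the parameter is regular and $\Gamma=5$.

If $10<\theta<25/2$, then $2<\kappa_*<3$, and the unique optimal pair is $(a,b)=(1,1)$. The parameter is again regular. Moreover,
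\[
M(\kappa,1,1)\ge0.9(\kappa_*-\kappa)\ \text{ on }[0,\kappa_*],\qquad\min_{0\le\kappa\le\kappa_*}M(\kappa,1,m)=\theta-\theta_m,
\]
and the last minimum is attained in $(0,2)$. So $\Gamma>0$ if $\theta>\theta_m$, and $\Gamma<0$ if $\theta<\theta_m$. Apply Theorems \ref{T1} and \ref{T3}.
\end{proof}

For $m=8$ we have $\theta_8\approx10.95$, so stationary saddle points disappear and then return. For $m=16$ we have $\theta_{16}\ge5-16f(1)=13$, so there is none for any $\theta\in(\theta_L,\theta_c)$. In range (ii), the HJI equation rejects the action $a=0$ at all large states. Yet the availability of this action is what stops player 2 from using $b=m$ there.

The last result measures how badly the selectors can fail. It also shows that the oscillation in Lemma \ref{lower} cannot be avoided in general.

\begin{proposition}\label{P3}
Take $m=16$ in Example \ref{E2}, and write $\rho(\theta)$ for the value.
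\begin{enumerate}[(i)]
\item We have $\rho(\theta)\to\infty$ as $\theta\uparrow25/2$. There is a constant $C$ such that, for $12\le\theta<25/2$, every maximizing selector $\pi$ satisfies
\[
\inf_{\pi^2}J(i,\pi,\pi^2)\le\ln(1+\rho(\theta))+C\qquad(i\in S).
\]
\item If $12.5<\theta<12.8$, some stationary strategy of player 1 guarantees infinite cost, but no stationary strategy for which $\lim_i\pi(i)$ exists does so.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $12\le\theta<25/2$. For $i\ge1$ put
\[
x_i=i\Big(1-\frac{\psi^*(i-1)}{\psi^*(i)}\Big),\qquad y_i=\frac{\psi^*(i+1)}{\psi^*(i)}-1,\qquad e_i=\frac{\psi^*(2i)}{\psi^*(i)}-1-\frac32x_i.
\]
Then $\cL\psi^*(i,a,b)/(i\psi^*(i))=\theta-5x_i+y_i+ab\,e_i$. So the HJI equation at $i\ge1$ is
\begin{equation}\label{explicit}
5x_i=\theta-\rho/i+y_i+\max\{e_i,0\}.
\end{equation}
Note that $\rho\ge0$ and $\psi^*(i)/\psi^*(i-1)\ge e^{x_i/i}$.

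Let $N=\lceil\max\{N_0,4\rho\}\rceil$, where $N_0$ is a large absolute constant. Then \eqref{Nchoice} holds with $\lambda=\rho$, so $y_i\ge0$ for $i\ge N$. By \eqref{explicit}, $x_i\ge2.35$ for $i\ge N$. Since $2^{2.35}>5$, for $N_0$ large enough we obtain $\psi^*(2i)/\psi^*(i+1)\ge5$ for $i\ge N$. If $e_i\le0$ for such an $i$, then
\[
4+5y_i\le\frac{\psi^*(2i)}{\psi^*(i)}-1\le\frac32x_i\le0.3(\theta+y_i)\le3.75+0.3y_i,
\]
which is impossible. Thus $e_i>0$, and every maximizing selector $\pi$ plays $a=1$ at all $i\ge N$.

Put $u(0)=1$ and $u(i)=\min\{i^3,N^2i\}$ for $i\ge1$. We bound $H^\pi u/u$ in four ranges.
\begin{itemize}
\item For $i\ge N$, take $b=16$ and compare $u$ with $N^2j$. The bound is $(\theta-13)i+1\le1$.
\item For $2\le i<N$, take $b=1$ and compare $u$ with $j^3$. For either $a$, the bound is $(\theta-15+\frac52a)i+25\le25$.
\item For $i=1$, taking $b=1$ gives the bound $14+\theta<27$.
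\item For $i=0$, the bound is $\sum_{j\le N}j^{-1}+N^2\sum_{j>N}j^{-3}\le\ln N+2$.
\end{itemize}
Hence $\rho(H^\pi)\le\max\{27,\ln N+2\}$, which gives the asserted estimate.

The value is nondecreasing in $\theta$. Suppose it stays bounded as $\theta\uparrow25/2$. Then $N$ can be taken independent of $\theta$, as can all constants below. For $i\ge N$, let $z_i=\inf_{j\ge i}x_j$. Since $x_j\to\kappa_*$ by Theorem \ref{T2}(i), we have $2.35\le z_i\le\kappa_*<3$. For $j\ge i$,
\[
\psi^*(2j)/\psi^*(j)\ge e^{z_i(\ln2-1/j)}\ge2^{z_i}-24/i.
\]
So \eqref{explicit} gives $\frac{13}2x_j\ge\theta+2^{z_i}-1-(\rho+24)/i$. Taking the infimum over $j\ge i$, we obtain
\[
\Theta(z_i)=\tfrac{13}2z_i+1-2^{z_i}\ge\Theta(\kappa_*)-(\rho+24)/i.
\]
As $\Theta'>0.9$ on $(2,3)$, it follows that $x_i\ge\kappa_*-C_1/i$. Together with \eqref{harnack}, this yields $\psi^*(i)\ge C_2\,i^{\kappa_*}$ for $i\ge N$, with $C_2>0$. But $\kappa_*\uparrow3$ as $\theta\uparrow25/2$. The equation at state $0$ then gives
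\[
\rho=\sum_{j\ge1}\frac{\psi^*(j)-1}{(j+3)^4}\to\infty,
\]
a contradiction.

(ii) The first assertion is Theorem \ref{T1}(ii). Suppose $\pi(i)\to\mu$, and let $\bar a=\mu(\{1\})$. If $\bar a\ge0.8$, then $f(3/2)<-0.42$ gives
\[
M(3/2,\mu,16)<\theta-12.8<0.
\]
If $\bar a\le0.8$, then $M(3,\mu,1)\le\theta-13<0$, so $M(\kappa,\mu,1)<0$ for some $\kappa\in(0,3)$. In both cases Lemma \ref{upper} applies to $H^\pi$, and $\rho(H^\pi)<\infty$.
\end{proof}

\end{document}
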